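\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nv}{\mathrm{n_v}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\title{Classical Betti Number Estimation\\ with Quasi-Polynomial Time and No Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum topological data analysis (QTDA) estimates the $k$th Betti number of a complex on $n$ vertices, divided by the number of $k$-simplices, to additive error $\eps$. It is a leading candidate for an exponential quantum speedup. Even for constant $\eps$, the known general classical bounds are exponential in $k$ or in $\delta^{-1/2}$, where $\delta$ is the spectral gap of the scaled Laplacian. In this paper, we give a classical algorithm that takes time $n^{O(\eps^{-3}\log((k+2)/\eps))}$ on every simplicial complex, with no assumption on the gap. It uses $O(\eps^{-2})$ uniformly random $k$-simplices, a resource that the quantum algorithms also consume. At constant or inverse-polylogarithmic precision, QTDA therefore has no exponential speedup. For clique-dense graphs and constant $\eps$, the time is $n^{O(\log\log n)}$, including the sampling. The method also counts the eigenvalues of any $q$-local Hamiltonian below a threshold, at resolution $\delta$ and up to an $\eps$ fraction of the dimension, in time $n^{O(q^2\eps^{-2}\log^3(2/(\delta\eps)))}$. Hence the DQC1-hardness of low-lying spectral density, the standard evidence for QTDA, does not extend to constant precision unless DQC1 has quasi-polynomial classical algorithms. Both results follow from a locality theorem: for any matrix of short range in Hamming distance, the diagonal of the resolvent at distance $\lambda$ from the real axis is determined, on average, by Hamming balls of radius logarithmic in $1/\lambda$.
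\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum computer can resolve the spectrum of an exponentially large sparse matrix at scale $\delta$ in time polynomial in $1/\delta$. The general classical methods expand a polynomial in the matrix as a sum over paths, at a cost exponential in the degree~\cite{cksv,apers}. Several proposals in quantum machine learning rest on this difference. They concern matrices of high rank, to which dequantization by low-rank sampling~\cite{tang} does not apply.

Such problems have two accuracy parameters. One is the resolution $\delta$ at which eigenvalues are told apart. The other is the precision $\eps$ with which they are counted. We ask whether fine resolution alone can produce an exponential speedup. For combinatorial Laplacians and local Hamiltonians, we show that it cannot.

\paragraph{Topological Data Analysis (TDA):}
TDA describes a dataset through the Betti numbers of complexes built on its points. Lloyd et al.~\cite{lloyd} gave a quantum algorithm for normalized Betti numbers. Gyurik et al.~\cite{gyurik} supported its claim to an exponential speedup by proving that a generalization, low-lying spectral density, is hard for the one clean qubit class DQC1 at inverse-polynomial $\eps$ and $\delta$. Related hardness results appear in~\cite{cade,lowe}.

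Ubaru et al.~\cite{ubaru} redesigned the algorithm for near-term devices. They average $O(\eps^{-2})$ random probes of a polynomial in the Laplacian, treat $\eps$ as a fixed tolerance, and aim for degree $O(\log(1/(\delta\eps)))$. A polynomial that separates $0$ from $[\delta,1]$ needs degree $\Omega(\delta^{-1/2})$, and later analyses use such degrees~\cite{akhalwaya}. Our starting point is the question of whether their logarithmic target can be met in another sense. It can, if each probe is allowed its own filter and we measure the range of the filter by the number of vertices it changes. A filter of such short range can be evaluated classically.

\paragraph{Our Contributions:}
We present \emph{Local-BNE}, a classical algorithm that estimates the normalized $k$th Betti number of an arbitrary complex, from uniformly random simplices, in time
\[
n^{O(\eps^{-3}\log((k+2)/\eps))}.
\]
For fixed $\eps$, this replaces the exponent $O(k)$ of exact linear algebra by $O(\log k)$. To our knowledge, no $2^{n^{o(1)}}$ bound was known, even for clique complexes with constant $\eps$ and an inverse-polynomial gap. There are three ingredients: (a) rational filters of degree two in place of polynomials; (b) a theorem that the trace of such a filter can be computed from small Hamming balls; and (c) a degree reduction which, with an integrality argument, removes the spectral gap. The first two also give a quasi-polynomial algorithm for the spectral density of local Hamiltonians at constant precision.

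\paragraph{Outline:}
Section~\ref{sec:prelim} defines the problems and reviews earlier algorithms. Section~\ref{sec:alg} describes Local-BNE. Section~\ref{sec:analysis} states the theorems and their consequences for quantum advantage. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, logarithms are natural unless marked otherwise, and $\eps,\delta,\eta\in(0,1)$ are rational. All implied constants are absolute unless we say that a parameter is fixed.

\subsection{Topological Data Analysis}\label{ssec:tda}

Let $\Gamma$ be a simplicial complex on $n$ vertices. Write $S_k$ for its set of $k$-simplices, assumed nonempty, and $\zeta_k=|S_k|/\binom n{k+1}$ for their density. Let $\partial_k$ be the boundary matrix of $\Gamma$, with $\partial_0=0$. A \emph{coface} of a simplex $\sigma$ is a simplex of $\Gamma$ obtained by adding one vertex, and $\deg\sigma$ is the number of cofaces. The combinatorial Laplacian and the Betti number over $\mathbb{R}$ or $\CC$ satisfy
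\[
\Delta_k=\partial_k^\dagger\partial_k+\partial_{k+1}\partial_{k+1}^\dagger,
\qquad 0\preceq\Delta_k\preceq nI,
\qquad \beta_k=\dim\ker\Delta_k .
\]

\paragraph{Betti number estimation:}
The problem BNE~\cite{gyurik,ubaru} is to output $\chi_k$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:bne}
\left|\chi_k-\frac{\beta_k}{|S_k|}\right|\le\eps .
\end{equation}
We assume a polynomial-time membership test for $\Gamma$ and access to independent uniform samples from $S_k$. The quantum algorithms start from the uniform mixture over $S_k$, and measuring it yields such a sample. Classical rejection sampling yields one in $1/\zeta_k$ expected trials.

\paragraph{Local matrices:}
Let $\Omega\subseteq\{0,1\}^n$, let $N=|\Omega|$, and let $d$ be Hamming distance. A Hermitian matrix $A\in\CC^{\Omega\times\Omega}$ is \emph{$q$-local}, for an integer $q\ge1$, if
\[
A_{xy}=0\quad\text{whenever } d(x,y)>q .
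\]
Any sum of operators on $q$ qubits each is $q$-local, whatever its interaction graph. If simplices are identified with their indicator vectors, then $\Delta_k$ is $2$-local on $\Omega=S_k$. In algorithmic statements we assume uniform samples from $\Omega$. We also assume that membership in $\Omega$ and the entries of $A$, whose real and imaginary parts are rational, can be computed in time $\poly(n)$.

Let $F_A(E)$ be the fraction of eigenvalues of $A$ that are at most $E$. For $\|A\|\le1$ and rational $E\in[-1,1]$, \emph{eigenvalue counting} asks for $\chi$ with
\begin{equation}\label{eq:count}
F_A(E-\delta)-\eps\le\chi\le F_A(E+\delta)+\eps .
\end{equation}
After rescaling, this includes the low-lying spectral density problem for local Hamiltonians and approximate Betti number estimation~\cite{gyurik}.

\subsection{Quantum and Classical Algorithms}\label{ssec:prior}

Given the uniform mixture over $S_k$, phase estimation solves BNE in time $\poly(n,1/\delta,1/\eps)$, where $\delta$ is a lower bound on the nonzero eigenvalues of the Laplacian scaled to norm at most one~\cite{lloyd,gyurik}. Ubaru et al.~\cite{ubaru} replace phase estimation by stochastic Chebyshev rank estimation and report the time
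\begin{equation}\label{eq:nisq}
O\!\left(n\,\eps^{-2}\log(1/(\delta\eps))\,\zeta_k^{-2\log(1/(\delta\eps))}\right).
\end{equation}
Akhalwaya et al.~\cite{akhalwaya} revise this analysis and give a variant with polynomial dependence on $1/\delta$.

Classically, Gaussian elimination takes time $n^{O(k+1)}$. Apers et al.~\cite{apers} sample paths and achieve $n^{O(\delta^{-1/2}\log(1/\eps))}$. For clique complexes with the scaling $\Delta_k/n$, their bound improves to $2^{O(\delta^{-1/2}\log(1/\eps))}\poly(n)$. Berry et al.~\cite{berry} give a path-integral method that is efficient under further conditions on mixing and variance. Elek~\cite{elek} needs no gap, but assumes bounded vertex degrees and hence bounded $k$. None of these results gives time $2^{n^{o(1)}}$ in general when $k$ and $1/\delta$ are both powers of $n$.

\section{Local-BNE}\label{sec:alg}

We describe the three ingredients in turn and then assemble the algorithm.

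\subsection{Rational Filters}

For $\lambda\in(0,1]$ and $\theta\in\{0,1\}$, define
\begin{equation}\label{eq:filter}
R_{\lambda,\theta}(t)=\frac{(\lambda+\theta t)^2}{(1+\theta^2)(\lambda^2+t^2)}\in[0,1].
\end{equation}
The filter $R_{\lambda,0}(t)=\lambda^2/(\lambda^2+t^2)$ selects the eigenvalues within about $\lambda$ of zero. The filter $R_{\lambda,1}(t)=\frac12+\lambda t/(\lambda^2+t^2)$ detects the signs of the eigenvalues of size about $\lambda$. Averaging the latter over $\log\lambda$ produces a step function, up to an affine rescaling.

We use these filters because $R_{\lambda,\theta}(A)$ is a block of the orthogonal projection onto the space $\{(\lambda u,Au):u\in\CC^\Omega\}$, in suitably rotated coordinates. This space has a basis of local vectors, however small $\lambda$ is.

\subsection{Restriction to Hamming Balls}\label{ssec:balls}

Fix $x\in\Omega$ and let $B=B(x,r)=\{y\in\Omega:d(x,y)\le r\}$. With $e_x$ the basis vector at $x$, form
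\[
M=(\lambda^2I+A^2)_{B,B},\qquad
b=\big((\lambda I+\theta A)e_x\big)_B,\qquad
b'=\big((A-\theta\lambda I)e_x\big)_B .
\]
Here the square is taken before the restriction to $B$. Define
\begin{equation}\label{eq:local}
L_r(x)=\frac{b^\dagger M^{-1}b}{1+\theta^2},
\qquad
U_r(x)=1-\frac{b'^\dagger M^{-1}b'}{1+\theta^2}.
\end{equation}
These numbers depend only on the entries of $A$ inside $B(x,r+q)$. They are lower and upper bounds for $R_{\lambda,\theta}(A)_{xx}$. Our main technical result says that they are close for most $x$ once $r$ is a suitable multiple of $\log(1/\lambda)$.

The proof runs as follows. The diagonal entries of a projection, summed over a set of coordinates, are at least the number of independent vectors of its range supported in that set. This remains true after any reweighting of the coordinates. We pass $x$ through a very noisy channel and apply this bound to the level sets of the likelihood, which have small boundary on average. We take the weights from the same likelihood. Averaging over the noise then turns them into weights that grow exponentially with the distance from $x$. Thus exponentially decaying vectors account for almost all of the projection, and such vectors can be truncated.

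Several elements have precedents. Counting dimensions on sets with small boundary is the F\o lner argument for $L^2$-Betti numbers of amenable covers~\cite{dodziuk}. Weighted projections and their duality are standard in the theory of determinantal measures~\cite{lyons}. Decomposing a measure by a noisy observation is the idea of stochastic localization~\cite{eldan}. Exponential weights go back to Combes and Thomas~\cite{combes}, whose method gives a radius polynomial in $1/\lambda$. Square-root bounds on the Boolean cube, namely Smolensky's dimension argument~\cite{smolensky}, Peres's theorem~\cite{peres} and the recent proof of the asymptotic Gotsman--Linial conjecture~\cite{openai}, suggested looking for an estimate of this shape.

\subsection{Removing the Spectral Gap}\label{ssec:nogap}

The nonzero eigenvalues of a positive semidefinite integer matrix have product at least one, so few of them are very small. This observation underlies L\"uck's approximation theorem~\cite{lueck} and Elek's algorithm~\cite{elek}. Applied to $\Delta_k$, it allows $\lambda=n^{-O(1/\eps)}$. Path sampling cannot afford such a resolution, but our radius depends only on $\log(1/\lambda)$.

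To replace $n$ by $k$ in this choice, we first reduce the degrees. Put $s=k+2$, fix an integer $m\ge2$, and set $D_j=(2ms)^j$. Let
\[
Z=\begin{pmatrix}\partial_k\\ \partial_{k+1}^\dagger\end{pmatrix},
\qquad\text{so that } \Delta_k=Z^\dagger Z .
\]
For $j\in\{1,\dots,m\}$, call a simplex \emph{heavy} if its degree is at least $D_j$, and \emph{light} otherwise. Obtain $Z_j$ from $Z$ in three steps:
\begin{enumerate}
\item Delete the rows of the heavy $(k-1)$-simplices.
\item Set the columns of the heavy $k$-simplices to zero.
\item Append the unit row $e_\sigma^\dagger$ for each heavy $k$-simplex $\sigma$.
\end{enumerate}
The matrix $A_j=Z_j^\dagger Z_j$ is $2$-local on $S_k$, and each entry can be computed with $\poly(n)$ membership tests. For a random $j$, its expected nullity is within $3|S_k|/m$ of $\beta_k$; see Appendix~\ref{app:degree}.

\begin{algorithm}[H]
\caption{Local-BNE}\label{alg:main}
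\begin{algorithmic}
\STATE {\bfseries Input:} A membership test for $\Gamma$, an order $k$, a uniform sampler for $S_k$, and $\eps,\eta$.
\STATE {\bfseries Output:} An estimate $\chi_k$ of $\beta_k/|S_k|$.
\STATE Set $m=\lceil7/\eps\rceil$, \ $s=k+2$, \ $\Lambda=(2ms)^{m+1}$, \ $\lambda=1/(m\Lambda(2s)^m)$.
\STATE Set $r=\lceil384\,m^2\log(12m/\lambda)\rceil$ and $\nv=\lceil m^2\log(2/\eta)/2\rceil$.
\FOR{$l=1,\dots,\nv$}
\STATE {\bfseries 1.} Draw $\sigma\in S_k$ and $j\in\{1,\dots,m\}$ uniformly and independently.
\STATE {\bfseries 2.} List $B=B(\sigma,r)$ and compute $M=(\lambda^2I+(A_j/\Lambda)^2)_{B,B}$.
\STATE {\bfseries 3.} Solve one linear system to obtain $\mu_l=\lambda^2(M^{-1})_{\sigma\sigma}$.
\ENDFOR
\STATE Return $\chi_k=\frac1{\nv}\sum_l\mu_l$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}\label{sec:analysis}

We first state the guarantees, then account for the cost, and finally compare with the quantum algorithms. Proofs not given here are in Appendix~\ref{app:proofs}.

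\subsection{Error Analysis}

Our main result is the following.

\begin{theorem}[Betti numbers]\label{theo:main}
For every simplicial complex on $n$ vertices and every $k$ with $S_k\neq\emptyset$, Algorithm~\ref{alg:main} satisfies~\eqref{eq:bne} with probability at least $1-\eta$. It uses $O(\eps^{-2}\log(2/\eta))$ samples from $S_k$ and runs in time
\[
n^{O(\eps^{-3}\log((k+2)/\eps))}\log(2/\eta).
\]
\end{theorem}

The corresponding result for an arbitrary threshold needs no simplicial structure and no integrality.

\begin{theorem}[Eigenvalue counting]\label{theo:count}
Let $A$ be $q$-local with $\|A\|\le1$, and let $E\in[-1,1]$. A classical algorithm outputs $\chi$ satisfying~\eqref{eq:count}, with probability at least $1-\eta$, in time
\[
n^{O(q^2\eps^{-2}\log^3(2/(\delta\eps)))}\log(2/\eta).
\]
\end{theorem}

Both rest on the next theorem. Its radius does not depend on $n$, on $\Omega$, or on the number of nonzero entries in a row of $A$.

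\begin{theorem}[Locality]\label{theo:local}
Let $A$ be $q$-local on $\Omega$ with $\|A\|\le1$. Let $\lambda\in(0,1]$ and $\theta\in\{0,1\}$. For all $x\in\Omega$ and $r\ge0$,
\[
0\le L_r(x)\le R_{\lambda,\theta}(A)_{xx}\le U_r(x)\le1 .
\]
Moreover,
\[
r\ge\frac{96q^2}{\eps^2}\log\frac{12}{\lambda\eps}
\qquad\text{implies}\qquad
\frac1N\sum_{x\in\Omega}\big(U_r(x)-L_r(x)\big)\le\eps .
\]
\end{theorem}

The factor $\eps^{-2}$ in the radius is necessary; see Proposition~\ref{prop:tight}. For kernels of general local matrices we obtain the following bounds.

\begin{corollary}[Nullity]\label{cor:null}
Let $A$ be positive semidefinite and $q$-local. Then $\dim\ker(A)/N$ can be estimated classically to error $\eps$, with probability at least $2/3$,
\begin{enumerate}
\item[(a)] in time $n^{O(q^2\eps^{-2}\log(2/(\delta\eps)))}$, if $\|A\|\le1$ and $A$ has no eigenvalue in $(0,\delta)$;
\item[(b)] in time $n^{O(q^2\eps^{-3}\log\Lambda)}$, if $A$ has integer entries and $\|A\|\le\Lambda$ for a given integer $\Lambda\ge2$.
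\end{enumerate}
\end{corollary}

\subsection{Complexity Analysis}\label{ssec:complexity}

A ball of radius $r+q$ contains at most $(n+1)^{r+q}$ points. We list them, test membership, and compute the entries of $A$ among them. For rational $\lambda$, the quantities in~\eqref{eq:local} are then found by exact Gaussian elimination. The cost is $n^{O(r+q)}$ times a polynomial in the bit lengths, so the conditioning of $M$ plays no role.

In Algorithm~\ref{alg:main}, the entries of $M$ have $O(m\log(ms))$ bits, and $\log(1/\lambda)=O(m\log(ms))$. Hence
\[
r=O(m^3\log(ms))=O\!\left(\eps^{-3}\log((k+2)/\eps)\right),
\]
which gives the time in Theorem~\ref{theo:main}. The constants are large, and the result is an asymptotic one. The bounds $L_r$ and $U_r$ hold at every radius, however, so one may stop as soon as samples show that their average difference is small.

\subsection{Quantum Advantage}\label{ssec:adv}

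Table~\ref{tab:comp} compares the algorithms. Path sampling remains better when the gap is large and $\eps$ is small. Our bounds are better when $\eps$ is moderate, the gap is small, and $k$ is large.

\begin{table}[htb]
\caption{Time for BNE with constant success probability, given uniform samples from $S_k$. Here $\delta$ is the gap of $\Delta_k/n$.}\label{tab:comp}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Model & Uses a gap & Time\\
\hline
Phase estimation~\cite{lloyd,gyurik} & quantum & yes & $\poly(n,1/\delta,1/\eps)$\\
Gaussian elimination & classical & no & $n^{O(k+1)}$\\
Apers et al.~\cite{apers} & classical & yes & $n^{O(\delta^{-1/2}\log(1/\eps))}$\\
Apers et al., clique complexes & classical & yes & $2^{O(\delta^{-1/2}\log(1/\eps))}\poly(n)$\\
\hline
Corollary~\ref{cor:null}(a) & classical & yes & $n^{O(\eps^{-2}\log(2/(\delta\eps)))}$\\
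Theorem~\ref{theo:main} & classical & no & $n^{O(\eps^{-3}\log((k+2)/\eps))}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Precision:}
By Theorem~\ref{theo:main}, BNE takes quasi-polynomial time for $\eps\ge1/\polylog(n)$ and time $2^{n^{o(1)}}$ for $\eps=n^{-o(1)}$. A family of instances that requires classical time $2^{n^c}$, given samples, must have $\eps\le n^{-c/3+o(1)}$. With an inverse-polynomial gap, it must have $\eps\le n^{-c/2+o(1)}$.

In particular, normalized Betti numbers of constant size can be approximated to any fixed relative error in quasi-polynomial time. Such values occur in high dimension. The complete multipartite graph with $\sqrt n$ parts of size $\sqrt n$, from the family studied in~\cite{berry}, has $\beta_k/|S_k|\to1/e$ and $\delta=n^{-1/2}$ at $k=\sqrt n-1$. For clique complexes with these parameters and fixed $\eps$, the bound of~\cite{apers} is $2^{O(n^{1/4})}$, while ours is $n^{O(\log n)}$.

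\paragraph{Clique-dense complexes:}
The exponential speedup in~\cite{ubaru} is claimed for clique complexes with large $\zeta_k$. If $\zeta_k=n^{-c}$, with $c>0$ and $\eps\le1/2$ fixed, then the time in Corollary~\ref{cor:null}(a) is already polynomial in the expression~\eqref{eq:nisq}. A better bound holds with no gap.

\begin{corollary}\label{cor:dense}
Fix $c>0$ and $\eps$. Given a graph and an order $k$ with $\zeta_k\ge n^{-c}$, BNE for the clique complex can be solved classically, with probability at least $2/3$, in time $n^{O(\log\log n)}$. No sampler is needed.
\end{corollary}

\begin{proof}
Put $h=k+1$. Among graphs on $n$ vertices, the $k$th reduced Betti number of the clique complex is maximized by the Tur\'an graph with $h$ parts (\cite[Theorem 10]{beers}, which also follows from~\cite{kozlov}). If the parts have sizes $n_i$, the maximum is $\prod_i(n_i-1)\le(n/h-1)^h$. Since $\binom nh\ge(n-h)^h/h!$, for $k\ge1$ we get
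\[
\frac{\beta_k}{|S_k|}\le\frac{h!}{h^h\zeta_k}\le2^{-k}n^c .
\]
If $k\ge\log_2(n^c/\eps)$, output zero. Otherwise apply Theorem~\ref{theo:main} with $k=O(\log n)$, and obtain the samples by rejection.
\end{proof}

\paragraph{Approximate BNE and DQC1:}
Gyurik et al.~\cite{gyurik} prove that eigenvalue counting is DQC1-hard for $O(\log n)$-local Hamiltonians with $\eps,\delta=1/\poly(n)$. Theorem~\ref{theo:count} solves the same problem in quasi-polynomial time when $\eps\ge1/\polylog(n)$, even for $\delta=2^{-\polylog(n)}$. A classical polynomial-time reduction that amplified their hardness to constant $\eps$ would therefore put DQC1 in randomized quasi-polynomial time. Conversely, their result shows that $\eps^{-2}$ in our exponent cannot be replaced by $\eps^{-o(1)}$, unless DQC1 has randomized algorithms of time $2^{n^{o(1)}}$.

Ji et al.~\cite{ji} state constant-error DQC1-hardness for traces of functions of large approximate degree. Their reduction does not conflict with Theorem~\ref{theo:count}. It uses a cyclic clock with $T$ steps, and after a change of basis the circuit enters through one link of the cycle. Changing the circuit is then a perturbation of relative rank at most $2/T$, which changes $F_A$ by at most $2/T$.

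\paragraph{Persistence and other Laplacians:}
Let $\Gamma'\subseteq\Gamma$ be complexes with membership tests. Let $Q$ be the coordinate projection onto the $k$-simplices of $\Gamma$ that are not in $\Gamma'$. The cycles of $\Gamma'$ form $\ker(\partial_k^\dagger\partial_k+Q)$. Those that bound in $\Gamma$ form a space of dimension $\rank\partial_{k+1}-\rank Q\partial_{k+1}$. The persistent Betti number is thus
\[
\dim\ker(\partial_k^\dagger\partial_k+Q)+\dim\ker(\partial_{k+1}\partial_{k+1}^\dagger)-\dim\ker(Q\partial_{k+1}\partial_{k+1}^\dagger Q).
\]
All three matrices are integral and $2$-local, with norm at most $n+1$. Corollary~\ref{cor:null}(b) estimates this number to error $\eps|S_k|$ in time $n^{O(\eps^{-3}\log n)}$, where $S_k$ belongs to the larger complex. This does not cover normalization by a much smaller dimension, as in~\cite{lowe}.

Corollary~\ref{cor:null}(a) and Theorem~\ref{theo:count} also apply to weighted Laplacians. Theorem~\ref{theo:count} applies, after rounding the entries, to the Mayer Laplacians of fixed nilpotency order recently proposed for quantum advantage~\cite{nghiem}, since they are $O(1)$-local.

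\section{Conclusion}

Normalized Betti numbers of arbitrary complexes, and eigenvalue counts of arbitrary local Hamiltonians, can be estimated classically to any fixed precision in quasi-polynomial time, given uniform samples. A high order $k$ and a small spectral gap are therefore not enough for an exponential speedup. Such a speedup must come from polynomially small $\eps$ or from the preparation of the input state. Our results leave room for a quasi-polynomial speedup at fixed $\eps$, and we do not know whether the exponent $O(\log k)$ can be made constant. We also do not know whether a comparable result holds for sparse matrices that are not local in Hamming distance.

\appendix
\section{Methodology Details}

This appendix proves three lemmas on weighted projections, small eigenvalues, and the matrices $A_j$. Appendix~\ref{app:proofs} uses them to prove the theorems.

\subsection{Weighted Leverage Scores}

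Let $J$ be a finite set, $V\subseteq\CC^J$ a subspace, and $w\in(0,\infty)^J$. Define
\[
\ell_V(i;w)=\max_{0\ne v\in V}\frac{w_i|v_i|^2}{\sum_{j\in J}w_j|v_j|^2},
\]
with value zero if $V=\{0\}$. This is the $i$th diagonal entry of the orthogonal projection onto $W^{1/2}V$, where $W=\operatorname{diag}(w)$. It is unchanged when $w$ is multiplied by a positive constant. We write $1/w$ for the entrywise reciprocal.

\begin{lemma}\label{lem:lev}
The following hold.
\begin{enumerate}
\item[(a)] $\ell_V(i;w)+\ell_{V^\perp}(i;1/w)=1$.
\item[(b)] For every $X\subseteq J$, \ $\sum_{i\in X}\ell_V(i;w)\ge\dim\{v\in V:v\text{ is supported in }X\}$.
\item[(c)] Fix $i$. Let $w$ be a random weight vector, taking finitely many values, with $w_i=1$. Put $\bar w_j=1/\EE[1/w_j]$. Then $\EE\,\ell_V(i;w)\le\ell_V(i;\bar w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spaces $W^{1/2}V$ and $W^{-1/2}V^\perp$ are orthogonal complements.

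(b) Let $V_X$ be the space on the right. The projection onto $W^{1/2}V$ dominates the projection onto $W^{1/2}V_X$. The diagonal of the latter is supported in $X$ and sums to $\dim V_X$.

(c) For each nonzero $v\in V^\perp$, Jensen's inequality gives
\[
\EE\,\ell_{V^\perp}(i;1/w)\ge\EE\,\frac{|v_i|^2}{\sum_j|v_j|^2/w_j}\ge\frac{|v_i|^2}{\sum_j|v_j|^2/\bar w_j}.
\]
Since $\bar w_i=1$, maximizing over $v$ gives $\EE\,\ell_{V^\perp}(i;1/w)\ge\ell_{V^\perp}(i;1/\bar w)$. This also holds if $V^\perp=\{0\}$. Now apply (a) to both sides.
\end{proof}

\subsection{Small Eigenvalues}

The next lemma is a form of L\"uck's estimate~\cite{lueck}.

\begin{lemma}\label{lem:lueck}
Let $A$ be a positive semidefinite $N\times N$ integer matrix and let $0<\gamma<1$. The number of eigenvalues of $A$ in $(0,\gamma]$ is at most
\[
N\,\frac{\log(1+\trace(A)/N)}{\log(1/\gamma)}.
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_N$ be the eigenvalues, and suppose that $a$ of them lie in $(0,\gamma]$. The product of the nonzero eigenvalues is, up to sign, a nonzero coefficient of the characteristic polynomial. It is therefore at least one. By concavity,
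\[
0\le\sum_{t_i>0}\log t_i\le-a\log(1/\gamma)+\sum_{i=1}^N\log(1+t_i)\le-a\log(1/\gamma)+N\log(1+\trace(A)/N).\qedhere
\]
\end{proof}

\subsection{Degree Reduction}\label{app:degree}

\begin{lemma}\label{lem:degree}
Let $N=|S_k|$. The matrices $A_1,\dots,A_m$ of Section~\ref{ssec:nogap} satisfy:
\begin{enumerate}
\item[(a)] $\|A_j\|\le(2ms)^{m+1}$;
\item[(b)] $A_j$ has at most $N/m$ eigenvalues in $(0,(2s)^{-m}]$;
\item[(c)] $\frac1m\sum_{j=1}^m|\dim\ker A_j-\beta_k|\le3N/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $Z_j$ lie in $\{0,\pm1\}$. We call its rows face rows, coface rows, or unit rows, according to whether they come from $\partial_k$, from $\partial_{k+1}^\dagger$, or from the third step of the construction.

(a) A light column meets at most $k+1$ face rows, each with fewer than $D_j$ nonzero entries. It meets fewer than $D_j$ coface rows, each with at most $s$ nonzero entries. A heavy column meets only its unit row. Every absolute row sum of $A_j$ is therefore at most $2sD_j\le(2ms)^{m+1}$.

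(b) Choose rows of $Z_j$ that form a basis of its row space. Call the resulting matrix $Z'$, and put $A'=Z'^\dagger Z'$. Then $A'\preceq A_j$, and the two matrices have the same kernel. By the min-max principle, $A_j$ has no more eigenvalues in $(0,\gamma]$ than $A'$ does, for any $\gamma>0$.

The face rows of $Z'$ have at most $(k+1)N$ nonzero entries in total. There are at most $N$ other rows, each with at most $s$ nonzero entries. Thus $\trace(A')\le(2s-1)N$. Apply Lemma~\ref{lem:lueck} to $A'$ with $\gamma=(2s)^{-m}$.

(c) Fix $j$. Let $H=\ker Z$, so that $\dim H=\beta_k$. Restricting vectors in $H$ to the heavy coordinates is a linear map. Let $H_0$ be its kernel and $Y$ its image. Then $H_0$ has codimension $\dim Y$ in $H$. Also, $H_0$ is cut out of $\ker A_j$ by the deleted face rows, and there are at most $(k+1)N/D_j\le N/m$ of those. Hence
\begin{equation}\label{eq:codim}
|\dim\ker A_j-\beta_k|\le\max\{N/m,\dim Y\}.
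\end{equation}

Call a $(k+1)$-simplex \emph{pure} if all its $k$-faces are heavy, and \emph{mixed} otherwise. There are at most $D_jN$ mixed simplices, and each has $s$ faces. So at most $N/m$ of the $k$-simplices have more than $msD_j$ mixed cofaces. Let $N_j$ be the number of $k$-simplices with $D_j\le\deg\sigma<D_{j+1}$. Apart from at most $N_j+N/m$ exceptions, a heavy $k$-simplex $\sigma$ has
\[
p\ge D_{j+1}-msD_j=msD_j\ge ms
\]
pure cofaces.

Take such a $\sigma$. The rows of $Z$ indexed by its pure cofaces are supported on heavy coordinates and annihilate $H$. They are therefore orthogonal to $Y$. Two distinct cofaces of $\sigma$ share no $k$-face other than $\sigma$. Adding these rows with suitable signs gives a vector in $Y^\perp$ with entry $p$ at $\sigma$, exactly $p(k+1)$ other entries equal to $\pm1$, and zeros elsewhere. Lemma~\ref{lem:lev}(a), with unit weights, yields
\[
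\ell_Y(\sigma;1)\le1-\frac{p^2}{p^2+p(k+1)}\le\frac{k+1}{p}\le\frac1m .
\]
The scores $\ell_Y(\sigma;1)$ are at most one and sum to $\dim Y$. Hence $\dim Y\le N_j+2N/m$. Substitute this in~\eqref{eq:codim} and average over $j$, using $\sum_jN_j\le N$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

We begin with the locality theorem, from which the algorithmic results follow.

\subsection{Proof of Theorem~\ref{theo:local}}

\paragraph{The projections:}
Let $J=\Omega\times\{1,2\}$, and define $T:\CC^\Omega\to\CC^J$ by
\[
Tu=\frac{1}{\sqrt{1+\theta^2}}\big((\lambda I+\theta A)u,\ (A-\theta\lambda I)u\big).
\]
At each $y\in\Omega$, the two entries of $Tu$ are a rotation of $(\lambda u_y,(Au)_y)$. Therefore
\begin{equation}\label{eq:site}
|(Tu)_{y,1}|^2+|(Tu)_{y,2}|^2=\lambda^2|u_y|^2+|(Au)_y|^2 .
\end{equation}
In particular, $T^\dagger T=\lambda^2I+A^2$, the map $T$ is injective, and $\|T\|\le\sqrt2$.

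Let $V$ be the image of $T$. The orthogonal projection onto $V$ is $P=T(\lambda^2I+A^2)^{-1}T^\dagger$. Its diagonal entries at $(x,1)$ and $(x,2)$ are $R_{\lambda,\theta}(A)_{xx}$ and $1-R_{\lambda,\theta}(A)_{xx}$.

Let $P^x$ be the orthogonal projection onto the span of $\{Te_y:y\in B(x,r)\}$. The Gram matrix of these vectors is $M$. Hence the diagonal entries of $P^x$ at $(x,1)$ and $(x,2)$ are $L_r(x)$ and $1-U_r(x)$. The pointwise inequalities follow from $0\preceq P^x\preceq P$. Writing $x(i)\in\Omega$ for the first component of $i\in J$, it remains to show that
\begin{equation}\label{eq:goal}
\sum_{i\in J}P^{x(i)}_{ii}\ge(1-\eps)N .
\end{equation}

\paragraph{A noisy observation:}
Put $\alpha=\eps/(2q)$ and $c=\cosh(\alpha/2)$. For $x,z\in\{0,1\}^n$, let
\[
p(z|x)=\frac{e^{-\alpha d(x,z)}}{(1+e^{-\alpha})^n}.
\]
This is the law of $z$ when each bit of $x$ is flipped independently with probability $1/(1+e^\alpha)$. We need two properties:
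\begin{equation}\label{eq:channel}
p(z|y)\ge e^{-\alpha d(x,y)}p(z|x),
\qquad
\sum_z\sqrt{p(z|x)p(z|y)}=c^{-d(x,y)}.
\end{equation}
The first is the triangle inequality. In the second, the sum factors over the bits. A bit on which $x$ and $y$ agree contributes $1$, and any other bit contributes $2e^{-\alpha/2}/(1+e^{-\alpha})=1/c$.

\paragraph{Counting dimensions:}
Fix $z$ and give $i\in J$ the weight $w^z_i=p(z|x(i))^{-1/2}$. For $t>0$, let
\[
X_t=\{i\in J:p(z|x(i))>t\}.
\]
The vector $Te_x$ is supported within distance $q$ of $x$. By~\eqref{eq:channel}, it is supported in $X_t$ whenever $e^{-\alpha q}p(z|x)>t$. The vectors $Te_x$ are linearly independent, so Lemma~\ref{lem:lev}(b) gives
\[
\sum_{i\in X_t}\ell_V(i;w^z)\ge\big|\{x\in\Omega:e^{-\alpha q}p(z|x)>t\}\big| .
\]
Integrating over $t\in(0,\infty)$, we get
\[
\sum_{i\in J}p(z|x(i))\,\ell_V(i;w^z)\ge e^{-\alpha q}\sum_{x\in\Omega}p(z|x).
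\]
Summing over all $z\in\{0,1\}^n$ gives
\begin{equation}\label{eq:avg}
\sum_{i\in J}\EE_{z\sim p(\cdot|x(i))}\,\ell_V(i;w^z)\ge e^{-\alpha q}N\ge(1-\eps/2)N .
\end{equation}

\paragraph{Averaging the weights:}
Fix $i$, put $x=x(i)$, and draw $z$ from $p(\cdot|x)$. The weight vector $w^z/w^z_i$ has $i$th entry one and gives the same scores as $w^z$. By~\eqref{eq:channel},
\[
\EE\,\frac{w^z_i}{w^z_j}=\sum_z\sqrt{p(z|x)\,p(z|x(j))}=c^{-d(x,x(j))}.
\]
Define $\bar w^x_j=c^{d(x,x(j))}$. Lemma~\ref{lem:lev}(c) shows that $\EE\,\ell_V(i;w^z)\le\ell_V(i;\bar w^x)$. With~\eqref{eq:avg}, this yields
\begin{equation}\label{eq:decay}
\sum_{i\in J}\ell_V\big(i;\bar w^{x(i)}\big)\ge(1-\eps/2)N .
\end{equation}

\paragraph{Truncation:}
Again fix $i$ and $x=x(i)$. Choose $v=Tu$ with
\[
\sum_j\bar w^x_j|v_j|^2=1,\qquad |v_i|^2=\ell_V(i;\bar w^x).
\]
Then $\|v\|\le1$. Let $u'$ agree with $u$ on $B(x,r)$ and vanish elsewhere. By~\eqref{eq:site},
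\[
\lambda^2\|u-u'\|^2\le\sum_{j:\,d(x,x(j))>r}|v_j|^2\le c^{-r}.
\]
Since $Tu'$ lies in the range of $P^x$,
\[
\|v-P^xv\|\le\|T(u-u')\|\le\tau,\qquad\text{where }\tau=\sqrt2\,c^{-r/2}/\lambda .
\]
It follows that $|v_i|\le|\langle P^xe_i,v\rangle|+\tau\le\sqrt{P^x_{ii}}+\tau$. Both $|v_i|$ and $\sqrt{P^x_{ii}}$ lie in $[0,1]$, so
\[
P^x_{ii}\ge\ell_V(i;\bar w^x)-2\tau .
\]
Sum over the $2N$ indices and use~\eqref{eq:decay}. The left side of~\eqref{eq:goal} is then at least $(1-\eps/2-4\tau)N$.

Finally, $\log\cosh t\ge t^2/3$ for $0\le t\le1$, so $\log c\ge\eps^2/(48q^2)$. The assumed bound on $r$ gives $c^{-r/2}\le\lambda\eps/12$. Thus $4\tau\le\sqrt2\,\eps/3<\eps/2$, which proves~\eqref{eq:goal}. \qed

\subsection{Proofs of Theorem~\ref{theo:main} and Corollary~\ref{cor:null}}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Use the parameters of Algorithm~\ref{alg:main}, and let $N=|S_k|$. By Lemma~\ref{lem:degree}(a), the matrix $A_j/\Lambda$ has norm at most one. By part (b), at most $N/m$ of its eigenvalues lie in $(0,m\lambda]$. The filter $R_{\lambda,0}$ equals one at zero and is at most $1/m^2$ beyond $m\lambda$. Hence
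\begin{equation}\label{eq:bias}
0\le\trace R_{\lambda,0}(A_j/\Lambda)-\dim\ker A_j\le2N/m .
\end{equation}

The sample $\mu_l$ is $L_r(\sigma)$ for the matrix $A_j/\Lambda$ and $\theta=0$. The radius $r$ meets the condition of Theorem~\ref{theo:local} with $q=2$ and error $1/m$. Therefore
\[
\left|\EE[\mu_l\mid j]-\frac1N\trace R_{\lambda,0}(A_j/\Lambda)\right|\le\frac1m .
\]
Average over $j$, and use~\eqref{eq:bias} and Lemma~\ref{lem:degree}(c). This gives $|\EE\mu_l-\beta_k/N|\le6/m$.

The $\mu_l$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $|\chi_k-\EE\mu_l|\le1/m$ except with probability $2e^{-2\nv/m^2}\le\eta$. The total error is at most $7/m\le\eps$. The time was bounded in Section~\ref{ssec:complexity}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
In both cases we average $L_r(x)$, with $\theta=0$, over uniform samples $x$.

(a) Take $\lambda=\delta\eps/3$. Then $\trace R_{\lambda,0}(A)$ is within $\eps N/3$ of $\dim\ker A$. Allow error $\eps/3$ in Theorem~\ref{theo:local} and $\eps/3$ in the sampling. The radius is $O(q^2\eps^{-2}\log(2/(\delta\eps)))$.

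(b) Take $m=\lceil4/\eps\rceil$, $\gamma=(1+\Lambda)^{-m}$ and $\lambda=\gamma/(m\Lambda)$. By Lemma~\ref{lem:lueck}, at most $N/m$ eigenvalues of $A$ lie in $(0,\gamma]$. So~\eqref{eq:bias} holds with $A$ in place of $A_j$. Allow error $1/m$ in Theorem~\ref{theo:local}, applied to $A/\Lambda$, and $1/m$ in the sampling. The radius is $O(q^2m^3\log\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:count}}

Put $\kappa=\eps/2$, $a=\kappa^2\delta/2$ and $K=\log(1/a)>1$. The matrix $A'=\kappa(A-EI)/2$ is $q$-local and has norm at most $\kappa$. Define
\[
g(t)=\frac12-\frac1\pi\int_a^1\frac{t}{\lambda^2+t^2}\,d\lambda .
\]
Then $0\le g\le1$ and $g(-t)=1-g(t)$. For $\kappa\delta/2\le t\le\kappa$,
\[
g(t)=\frac{\arctan t+\arctan(a/t)}{\pi}\le\frac{2\kappa}\pi\le\kappa .
\]
So an eigenvalue of $A$ that is at most $E-\delta$ contributes at least $1-\kappa$ to $\trace g(A')$, and one above $E+\delta$ contributes at most $\kappa$. Hence
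\begin{equation}\label{eq:step}
F_A(E-\delta)-\kappa\le\frac1N\trace g(A')\le F_A(E+\delta)+\kappa .
\end{equation}

Let $\log\lambda$ be uniform on $[-K,0]$. By~\eqref{eq:filter},
\[
\frac1N\trace g(A')=\frac12-\frac K\pi\left(\EE_\lambda\,\frac1N\trace R_{\lambda,1}(A')-\frac12\right).
\]
We estimate the expectation by drawing $\lambda$ and a uniform $x\in\Omega$, and evaluating $L_r(x)$ for $A'$ with $\theta=1$. There are three errors, each at most $\kappa/K$.
\begin{enumerate}
\item We round $\lambda$ to a rational in $[a,1]$ with $O(K)$ bits, changing $\log\lambda$ by at most $\kappa/K$. This suffices because $|\lambda\,\partial_\lambda R_{\lambda,1}(t)|\le1$.
\item We apply Theorem~\ref{theo:local} with error $\kappa/K$. The radius
\[
r=\left\lceil96q^2(K/\kappa)^2\log\frac{12K}{a\kappa}\right\rceil=O(q^2\eps^{-2}K^3)
\]
works for every $\lambda\in[a,1]$.
\item We average $\lceil(K/\kappa)^2\log(2/\eta)\rceil$ independent samples. Hoeffding's inequality bounds the failure probability by $\eta$.
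\end{enumerate}
The resulting error in $\trace g(A')/N$ is at most $3\kappa/\pi\le\kappa$. Together with~\eqref{eq:step}, this gives~\eqref{eq:count}. Since $K=O(\log(2/(\delta\eps)))$, the time bound follows from Section~\ref{ssec:complexity}. \qed

\subsection{Sharpness of the Radius}

The following example is a Tseitin-type parity construction on an expander. It shows that Theorem~\ref{theo:local} requires $r=\Omega(\eps^{-2})$, already for $q=3$ and $\lambda=\Theta(\eps^4)$.

\begin{proposition}\label{prop:tight}
There is a constant $c_0>0$ such that, for infinitely many $m$, there are $3$-local matrices $A_+$ and $A_-$ of norm at most one on a common set $\Omega$ with the following properties. Their values $L_r(x)$ and $U_r(x)$ agree for all $x$ and all $r\le c_0m$. For $\lambda=m^{-2}$, the normalized traces of $R_{\lambda,0}(A_+)$ and $R_{\lambda,0}(A_-)$ differ by at least $m^{-1/2}$.
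\end{proposition}

\begin{proof}
Take a large $3$-regular graph on $m$ vertices in which every vertex set $X$ with $|X|\le m/2$ has at least $h|X|$ outgoing edges, for an absolute constant $h>0$. Note that $m$ is even. Use one bit for each edge. Let $\operatorname{cut}(X)$ be the indicator vector of the edges leaving $X$, and let $\Omega$ be the group of these $2^{m-1}$ vectors under addition modulo two. Let $T_v$ be translation by $\operatorname{cut}(\{v\})$. Fix a vertex $v_0$ and set
\[
A_\pm=\frac1m\Big(\pm T_{v_0}+\sum_{v\ne v_0}T_v\Big).
\]

The joint eigenvalues of the $T_v$ are the sign vectors with product one, each occurring once. Thus $A_\pm$ has eigenvalues $1-2j/m$ with multiplicity $\binom mj$, where $j$ is even for $A_+$ and odd for $A_-$. One matrix is invertible, and the other has normalized nullity $\binom m{m/2}2^{1-m}\ge\sqrt{2/m}$. At every nonzero eigenvalue, $R_{\lambda,0}$ is at most $1/(4m^2)$. This proves the claim about the traces.

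Now suppose that $r+3<hm/4$. Each $y\in B(x,r+3)$ equals $x+\operatorname{cut}(X_y)$ for a unique $X_y$ with $|X_y|<m/4$. If two points of this ball are related by $T_v$, their sets differ exactly in $v$. Let $D$ be diagonal, with $D_{yy}=-1$ if $v_0\in X_y$ and $D_{yy}=1$ otherwise. Then $DA_+D=A_-$ on the ball. The quantities in~\eqref{eq:local} are invariant under this conjugation. For large $m$ we may therefore take $c_0=h/8$.
\end{proof}

\end{document}
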